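# The Arithmetic-Harmonic Cut in Doubling Metrics: Hardness and an Exact Polynomial-Time Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The arithmetic-harmonic cut divides a dataset so as to maximise the total distance between the two clusters multiplied by the total reciprocal distance within them. Rizzi, Mahata, Mathieson and Moscato used it for hierarchical clustering, proved it APX-hard on general weighted graphs, and proposed the search for an exact algorithm. We show that when the distances form a metric of bounded doubling dimension, all optimal cuts can be found in deterministic polynomial time, and so can an entire dendrogram. No assumption is made on separation, stability or the range of the distances. The same tractability follows for Max-Cut on these metrics. In doubling dimension $D$ the exponent of the running time is $2^{O(D^3)}$, so the algorithm is not a practical one. Exponential growth of the exponent is necessary under the Exponential Time Hypothesis.

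## Introduction

Divisive clustering builds a tree by splitting a dataset in two and then splitting each part. When the splits come from a heuristic, a poor tree may be the fault of either the objective function or the search. An exact algorithm removes this ambiguity.

Rizzi *et al.* [1] studied Arithmetic-Harmonic Cut (AH-Cut), whose objective rewards both separation and cohesion. They showed that it is NP-hard and APX-hard, and gave an algorithm exponential in the target value and the largest weight. Their experiments used a memetic heuristic on all but the smallest instances. However, the weights in their reduction violate the triangle inequality, so it does not settle the complexity of clustering metric data.

We show that on metric data the complexity is governed by intrinsic dimension. AH-Cut is NP-hard on general metrics, but polynomial-time solvable on every class of metrics of bounded doubling dimension. Such classes include point sets in a fixed finite-dimensional normed space or a fixed compact Riemannian manifold, and all metrics within a constant factor of these.

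The reason is that an optimal cut cannot have many nearly undecided points on both sides. Undecided points that lie very close together gain by changing sides together, through the harmonic factor. Undecided groups that lie far apart on opposite sides gain by being exchanged, through the arithmetic factor. We turn this into a branching rule with a bounded number of branches, one of which correctly assigns a constant fraction of the remaining points of one side.

### Related Algorithms for Metric Clustering

**Approximation Schemes.** Fernandez de la Vega and Kenyon [2] gave an approximation scheme for metric Max-Cut. Recent work gives sublinear-time schemes for metric min-sum clustering [3]. These methods do not produce exact optima.

**Special Distances.** Karpinski, Lingas and Sledneu [4] solve Max-Cut exactly in tree metrics. For squared Euclidean distances in fixed dimension, exact algorithms for two clusters enumerate separating hyperplanes or spheres [5,6]. A doubling metric need have neither kind of structure. We know of no published exact polynomial-time algorithm for AH-Cut or Max-Cut in doubling metrics.

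**Stable Instances.** Metric Max-Cut [7], and discrete $k$-Means in doubling metrics [8], can be solved exactly if the optimum is promised to survive perturbation of the distances. We need no such promise.

**Techniques.** Lemma 5 is a version of the ball-growing argument of Abraham, Bartal and Neiman [9]. Separating a doubling metric by a smallest heavy ball follows Har-Peled and Mendel [10]. Fixing variables by network flow goes back to the persistency results of Hammer, Hansen and Simeone [11].

### Outline of the Paper

We first prove hardness when the dimension is unbounded. We then derive two inequalities satisfied by every optimal cut, show how minimum cuts certify the sides of some points, and give the branching algorithm.

### Preliminaries

**Notation and Problem Definition.** Let $\omega$ be a metric with rational values on a set $V$ of $n$ points, and let $B(v,R)$ denote a closed ball. Put $r(u,v)=1/\omega(u,v)$ for $u\ne v$, and $r(v,v)=0$. For a function $a$ of two points, $a(X,Y)$ is its sum over $X\times Y$. For a function $f$ of one point, $f(X)$ is its sum over $X$. Let $A_0$ and $H_0$ be the sums of $\omega$ and $r$ over unordered pairs. A cut $V=S\uplus S'$ has the two factors
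$$A=\omega(S,S'),\qquad H=H_0-r(S,S').$$

METRIC AH-CUT
*Instance:* A finite metric space $(V,\omega)$ and a rational number $k$.
*Question:* Does some cut satisfy $AH\ge k$?

The optimisation version maximises $AH$, while Max-Cut maximises $A$.

**Doubling Metrics.** For an integer $\lambda\ge2$, a metric is *$\lambda$-doubling* if every subset can be partitioned into at most $\lambda$ sets of at most half its diameter. Subspaces inherit this property. The *doubling dimension* is $\log_2\lambda$ for the least such $\lambda$.

**Parameterized Complexity.** Deciding whether a graph on $\ell$ vertices has a clique of size $p$ is NP-hard, and W[1]-hard with parameter $p$ [12]. Under the Exponential Time Hypothesis (ETH) it cannot be done in time $F(p)\ell^{o(p)}$ for any computable $F$ [13].

## Results and Discussion

### NP-Hardness and W[1]-Hardness

We reduce from Clique by way of Max-Cut.

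**Lemma 1.** *Max-Cut on $\lambda$-doubling metrics reduces in polynomial time to AH-Cut on $2\lambda$-doubling metrics, in both the decision and the optimisation versions.*

*Proof.* Scale the distances to integers. Let $\mu$ be the maximum cut value and put $\zeta=1/(10nA_0)$. Replace each point by two twins at distance $\zeta$, keeping all other distances. The result is a $2\lambda$-doubling metric.

Given a cut of the new space, choose one twin from each pair at random. This induces a cut of $V$ whose expected weight is a quarter of the weight of the separated non-twin pairs. Thus $A\le4\mu+n\zeta$. Also $H\le n/\zeta+2n^2$, while doubling a maximum cut gives $AH\ge4\mu n/\zeta$. The optimum therefore satisfies
$$\mu\le \zeta AH/(4n)<\mu+1 .$$
An optimal cut has $A\ge4\mu/(1+2n\zeta)>4\mu-1$. The induced cut then has expected weight above $\mu-1$, and the method of conditional expectations finds a maximum cut. ∎

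**Lemma 2.** *Finding a clique of size $p$ reduces in polynomial time to Max-Cut on $(4p+4)$-doubling metrics.*

*Proof.* Let the graph have vertices $1,\dots,\ell$, where $2\le p\le\ell$. Let $E(i,j)$ indicate adjacency, with value $0$ if $i=0$ or $j=0$. Put
$$e_{ij}=E(i,j)-E(i-1,j)-E(i,j-1)+E(i-1,j-1).$$
Then $|e_{ij}|\le2$ and $\sum_{i\le s,\,j\le t}e_{ij}=E(s,t)$. Set $m=2p\ell$, $\zeta=1/(100m^3)$ and $N=2m/\zeta$.

Take $2p$ *ordinary blocks*, where block $a$ has points $(a,1),\dots,(a,\ell)$. The distance from $(a,i)$ to $(b,j)$ is $4\zeta|i-j|$ if $a=b$. It is $1-\zeta e_{ij}$ if $a\ne b$ and $a,b\le p$, and it is $1$ otherwise.

Add two *anchor blocks* $O_0,O_1$, each consisting of $N$ points on a segment of length $\zeta/N^2$. Points of $O_1$ are at distance $1$ from all points outside $O_1$. An ordinary point $v$ is at distance $1+f_v/N$ from each point of $O_0$, where $|f_v|\le4m$ is chosen below.

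Distances between blocks lie in $[1-2\zeta,1+2\zeta]$. Points of one ordinary block are at least $4\zeta$ apart, and points of one anchor are equidistant from each outside point. Hence this is a metric. Each of the $2p+2$ blocks lies on a line, so the metric is $(4p+4)$-doubling.

Ignore the edges inside anchors, which contribute less than $\zeta$ to any cut. The cut value is then separately affine in the number of points that each anchor places on a given side, so some maximum splits neither anchor. It separates the anchors, since otherwise its value is below $N^2$.

Let $y_v$ indicate that the ordinary point $v$ lies with $O_1$, and put $s_a=\sum_i y_{ai}$. Let $d_v$ be the total distance from $v$ to the ordinary points. Up to a known constant, the cut value is
$$\sum_v(d_v+f_v)y_v-\sum_{u\ne v}\omega(u,v)y_uy_v .$$
For $v=(a,i)$ choose $f_v=m-(2i-1)+4\zeta i(i-1)-d_v$. Up to a known constant, the value becomes
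$$-\Big(\sum_a s_a-p\ell\Big)^2-\sum_a\Big(\sum_i(2i-1)y_{ai}-s_a^2\Big)+\zeta(2\Phi-\Xi),$$
where
$$\Phi=\sum_{a<b\le p}\sum_{i,j}e_{ij}y_{ai}y_{bj},\qquad \Xi=4\sum_a\Big(\sum_{i,j}|i-j|y_{ai}y_{aj}-\sum_i i(i-1)y_{ai}\Big).$$
The first two terms are nonpositive integers, and the last has absolute value below $1/4$. The second vanishes exactly when $y$ selects an initial segment of every block. In that case $\Xi=0$ and $\Phi=\sum_{a<b\le p}E(s_a,s_b)$. The first term can always be made zero by taking $s_{p+a}=\ell-s_a$. So the maximum is $2\zeta\binom p2$ if there is a clique, and is smaller by at least $2\zeta$ otherwise. ∎

Together the two lemmas give the following.

**Theorem 3.** *Metric AH-Cut is NP-hard, and is W[1]-hard with parameter $\lambda$. Under ETH, no algorithm solves it on $\lambda$-doubling instances $I$ in time $F(\lambda)|I|^{o(\lambda)}$ for a computable $F$.*

### The Structure of an Optimal Cut

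The results of this section hold in every metric. We assume $n\ge10$ and fix an optimal cut $(S,S')$ with factors $A,H$. Rescaling the distances does not change the objective.

**Lemma 4.** *We have $A_0\le5A$ and $H_0\le5H$. From the instance alone one can compute $O(n)$ rational scale factors, one of which gives*
$$n^2/6\le H\le A\le(1+1/n)H. \tag{1}$$

*Proof.* A uniformly random cut separates any two distinct pairs independently. Its expected value is therefore $(A_0H_0-\binom n2)/4$. By Cauchy–Schwarz, $A_0H_0\ge\binom n2^2$, so $AH\ge A_0H_0/5$. This proves the first claim and places $A/H$ within a factor $5$ of $A_0/H_0$.

Scaling by $x$ multiplies $A/H$ by $x^2$. A geometric progression of ratio $1+1/(3n)$ and length $O(n)$ thus contains a factor giving the last two inequalities. Then $1.1H^2\ge\binom n2^2/5$, which gives the first. ∎

From now on we assume (1). The next lemma finds balls whose boundaries separate few close pairs.

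**Lemma 5.** *Let $z\in Z\subseteq V$ and $\rho>0$. For some $x\in[\rho,2\rho]$, the set $T=Z\cap B(z,x)$ satisfies, for every $K>0$,*
$$r(T,Z\setminus T)\le\frac{32|T||Z|}{\rho},\qquad \sum_{u\in T,\ v\in Z\setminus T}\max\{r(u,v)-K,0\}\le\frac{256|T||Z|}{K\rho^2}.$$

*Proof.* Let $G(x)=|Z\cap B(z,x)|^{1/2}$, with $G=0$ for $x<0$, and put $b=7\sqrt{|Z|}/\rho$. Apply the Hardy–Littlewood maximal inequality [14, Theorem 7.4] to the measure $dG$. It shows that the set of $x$ with $G(x+h)-G(x-h)>bh$ for some $h>0$ has length at most $6\sqrt{|Z|}/b<\rho$. Choose $x\in[\rho,2\rho]$ outside this set, and put $g=G(x)$.

Let $N(h)$ count the pairs in $T\times(Z\setminus T)$ at distance at most $h$. The first point of such a pair has distance from $z$ in $(x-h,x]$, which leaves at most $\min\{g^2,2gbh\}$ choices. The second has distance in $(x,x+h]$, which leaves at most $2gbh+b^2h^2$. Thus $N(h)\le5g^2b^2h^2$, and so
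$$N(h)\le|T||Z|\min\{1,(16h/\rho)^2\}.$$
The two sums equal $\int_0^\infty N(h)h^{-2}\,dh$ and $\int_0^{1/K}N(h)h^{-2}\,dh$. ∎

Let $\alpha(T)$ and $\beta(T)$ be the changes in $A$ and $H$ when every point of $T$ changes sides. Optimality says that
$$\alpha(T)\,(H+\beta(T))+\beta(T)A\le0. \tag{2}$$
Call $T$ *one-sided* if it lies in $S$ or in $S'$. For disjoint one-sided sets $T_1,T_2$,
$$\begin{aligned}\alpha(T_1\cup T_2)&=\alpha(T_1)+\alpha(T_2)\pm2\omega(T_1,T_2),\\ \beta(T_1\cup T_2)&=\beta(T_1)+\beta(T_2)\mp2r(T_1,T_2),\end{aligned} \tag{3}$$
with the upper signs for opposite sides and the lower signs for the same side.

**Lemma 6.** *Let $L=10^4$. Every one-sided $T$ has $\alpha(T)\le Ln|T|$ and $\beta(T)\le Ln|T|$.*

*Proof.* By symmetry take $T\subseteq S$. The function $\phi(v)=\omega(v,S)-\omega(v,S')$ is $n$-Lipschitz, and
$$\alpha(T)=\phi(T)-\omega(T,T),\qquad \beta(T)=r(T,S')-r(T,S\setminus T).$$

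Suppose $\phi(z)>1921n$ for some $z\in S$. Lemma 5 with $Z=S$ and $\rho=320$ gives a set $T'\subseteq B(z,640)$. Put $y=n|T'|\le6H$. Then $\beta(T')\ge-y/10$ and $\alpha(T')\ge(1921-640-1280)y=y$. By (1), $(A+y)(H-y/10)>AH$, a contradiction. So $\phi\le1921n$ on $S$, which bounds $\alpha$. Symmetrically, $\phi\ge-1921n$ on $S'$.

To bound $\beta$, first let $T$ have diameter at most $4$. If $T$ is at distance at least $1$ from $S'$, then $\beta(T)\le n|T|$. Otherwise $\phi\ge-1926n$ on $T$, so $\alpha(T)\ge-1930n|T|$. Since $0\le H+\beta(T)\le H_0\le5A$, inequality (2) gives $\beta(T)\le9650n|T|$.

For general nonempty $T$, apply Lemma 5 with $Z=T$ and $\rho=1$. The resulting nonempty set $T'$ has diameter at most $4$, and (3) gives
$$\beta(T)\le(9650+64)n|T'|+\beta(T\setminus T').$$
Induction on $|T|$ completes the proof. ∎

We can now replace the product by a sum, at the price of a quadratic correction. Put $C=10^4L^2$, and define
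$$\operatorname{loss}(T)=-\alpha(T)-\beta(T),\qquad \operatorname{cost}(T)=\operatorname{loss}(T)+C|T|^2 .$$

**Lemma 7.** *(a) Every one-sided $T$ has $\operatorname{cost}(T)\ge|T|^2$.*

*(b) If $T_1$ and $T_2$ lie on opposite sides, at distance at least $2$ from each other, then*
$$\omega(T_1,T_2)\le45\,(\operatorname{cost}(T_1)+\operatorname{cost}(T_2)).$$

*Proof.* For any $T\subseteq V$ write $\alpha=\alpha(T)$, $\beta=\beta(T)$ and $g=\alpha+\beta$. From (1) and (2),
$$g(H+\beta)\le\beta^2+|\beta|H/n .$$
If $|\beta|\le H/2$, this gives $g\le2\beta^2/H+2|\beta|/n$. If $|\beta|>H/2$, we use $g\le A_0+H_0\le11H$. In both cases $g\le22|\beta|$ and $g\le44\beta^2/H+2|\beta|/n$. Consequently, for $x\ge1$,
$$|\beta|\le xn|T|\quad\Longrightarrow\quad g\le266x^2|T|^2. \tag{4}$$

For (a), we may assume $g>0$. Then $\beta>-\alpha$, so Lemma 6 gives $|\beta|\le Ln|T|$, and (4) applies with $x=L$.

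For (b), put $T=T_1\cup T_2$ and $\mathcal L=\operatorname{loss}(T_1)+\operatorname{loss}(T_2)$. By (3) and Lemma 6,
$$\omega(T_1,T_2)\le g+\mathcal L,\qquad -\mathcal L-2Ln|T|\le\beta\le Ln|T|.$$
If $\mathcal L\le2Ln|T|$, then (4) with $x=4L$ gives $g\le C(|T_1|^2+|T_2|^2)$. So $\omega(T_1,T_2)$ is at most the sum of the two costs. Otherwise $|\beta|\le2\mathcal L$, so $g\le44\mathcal L$ and $\omega(T_1,T_2)\le45\mathcal L$. ∎

### Certifying Points by Minimum Cuts

From here on the metric is $\lambda$-doubling. We use the following constants, which depend only on $\lambda$:
$$\kappa=\lambda^{50},\qquad \eta=\frac1{8000\kappa^2},\qquad c=\frac\eta4,\qquad \Gamma=\frac{10^8\kappa}{\eta},\qquad M=2^{23},$$
$$\varepsilon=\frac1{8C},\qquad K=\frac{512\lambda^4}{c\,\varepsilon^2},\qquad \nu=\lambda^{\lceil\log_2(2K/\varepsilon)\rceil},\qquad \delta=\frac1{\Gamma^4K\nu}.$$

For distinct points, split $r-\omega$ into a Lipschitz part and a nonnegative short-range part:
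$$\sigma=\min\{r,K\}-\omega,\qquad J=\max\{r-K,0\}.$$
Set $\sigma(v,v)=K$ and $J(v,v)=0$. Then $\sigma$ is $(K^2+1)$-Lipschitz in each argument, and $J$ vanishes beyond distance $1/K\le\varepsilon$. We will estimate the effect of $\sigma$ and treat $J$ exactly.

Let $\varphi(v)=\sigma(v,S)-\sigma(v,S')$. For $T\subseteq S$,
$$\operatorname{loss}(T)=\varphi(T)-\sigma(T,T)+J(T,S\setminus T)-J(T,S'). \tag{5}$$
For $T\subseteq S'$, exchange the sides and replace $\varphi$ by $-\varphi$.

A *clump* of a set $Z$ is a nonempty $T\subseteq Z$ that lies within distance $2\varepsilon$ of a point, called its *centre*, and satisfies $J(T,Z\setminus T)\le|T|^2$. On a clump $\sigma\ge2C-1$, so
$$2J(T,Z\setminus T)-\sigma(T,T)\le-C|T|^2. \tag{6}$$

**Lemma 8.** *Let $\emptyset\ne W\subseteq Z$ with $|W|\ge c|Z|$. Then $Z$ has disjoint clumps of total size at least $|W|/(2\lambda^4)$, whose centres lie in $W$ and are pairwise more than $6\varepsilon$ apart.*

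*Proof.* Put $\mu(z)=|Z\cap B(z,\varepsilon)|$ and $\mu'(z)=|Z\cap B(z,3\varepsilon)|$. Repeatedly select a remaining $z\in W$ of largest $\mu(z)$, and delete all points of $W$ within $6\varepsilon$ of it. The deleted set splits into $\lambda^4$ sets of diameter at most $\varepsilon$, each of size at most $\mu(z)$. Summing over the selected points gives $\sum\mu(z)\ge|W|/\lambda^4$. Their balls of radius $3\varepsilon$ are disjoint, so $\sum\mu'(z)\le|Z|$.

Discard the selected points with $\mu'(z)>2\lambda^4\mu(z)/c$. This removes at most $|W|/(2\lambda^4)$ from the first sum. At each remaining $z$, apply Lemma 5 to $Z\cap B(z,3\varepsilon)$ with $\rho=\varepsilon$. The resulting set has $|T|\ge\mu(z)$, and since $J$ has range at most $\varepsilon$,
$$J(T,Z\setminus T)\le\frac{256|T|\mu'(z)}{K\varepsilon^2}\le|T|^2 .\qquad ∎$$

Suppose that sets $S_0\subseteq S$ and $S_0'\subseteq S'$ are already known. Call the other points *free*, and denote their set by $U$. For $f:U\to\mathbb R$, let $D(f)$ be the largest maximiser of
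$$f(D\cap U)-J(D,V\setminus D)\qquad\text{over } S_0\subseteq D\subseteq S_0\cup U. \tag{7}$$
This is a minimum cut problem. As the constant $\theta$ increases, the sets $D(f+\theta)$ form an increasing chain, computable in polynomial time (see Materials and Methods).

**Lemma 9.** *Let $f=\varphi-e$ on $U$, where $e\ge0$. Then $D(f)\subseteq S$, and every clump $T$ of $S\setminus D(f)$ has $\operatorname{cost}(T)\le e(T)$. The same holds with the sides exchanged and $-\varphi$ in place of $\varphi$.*

*Proof.* Write $D=D(f)$. If $Z=D\setminus S$ is nonempty, it has a clump $T$ by Lemma 8. Deleting $T$ from $D$ does not increase (7), so
$$\begin{aligned}0&\le f(T)+J(T,D\setminus T)-J(T,V\setminus D)\\&\le\varphi(T)+J(T,S)-J(T,S'\setminus T)+2J(T,Z\setminus T).\end{aligned}$$
By (5) for the side $S'$ and by (6), $\operatorname{cost}(T)\le0$. This contradicts Lemma 7(a), so $D\subseteq S$.

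Now let $T$ be a clump of $Z=S\setminus D$. Adding $T$ to $D$ does not increase (7), which says that
$$f(T)+J(T,S\setminus T)-J(T,S')\le2J(T,Z\setminus T).$$
Together with (5) and (6), this gives $\operatorname{cost}(T)\le e(T)$. ∎

### Polynomial-Time Solvability

The algorithm guesses the sizes of the two sides at the start, so it knows how many free points belong to each. Put $m=|U|$. Assume that $m>\kappa$ and that both sides contain free points.

Let $B(o,\rho)$ be a ball of least radius that is centred in $U$ and contains at least $2m/\kappa$ free points. Then $\rho>0$. Write $\|v\|=\omega(o,v)$. The free points of $B(o,M^2\rho)$ split into $\lambda^{48}$ sets of diameter at most $\rho/2$, each smaller than $2m/\kappa$. Hence
$$|U\setminus B(o,M^2\rho)|\ge m/2. \tag{8}$$

Name the sides so that $S$ contains at least half of the free points of $B(o,\rho)$. The algorithm tries both namings. Put
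$$X=S\cap U,\qquad Y=S'\cap U,\qquad s=|Y|,\qquad P_0=X\cap B(o,\rho),$$
so that $|P_0|\ge m/\kappa$. Write $\varphi=\varphi_0+\psi$, where
$$\varphi_0(v)=\sigma(v,S_0\cup U)-\sigma(v,S_0'),\qquad \psi(v)=-2\sigma(v,Y).$$
Only $\psi$ is unknown. A *template* is a function $g$ on $U$ that serves as a guess for $\psi$, up to an additive constant. Each template defines two *branches*.

- The branch for $S$ takes the smallest set in the chain $D(\varphi_0+g+\theta)$ having at least $c|X|$ free points, and assigns those points to $S$. Its *error* is the function $e=(\psi-g)-\min_U(\psi-g)$.
- The branch for $S'$ does the same with the sides exchanged, using $-\varphi_0-g+\theta$ and $c|Y|$. Its *error* is $e=\max_U(\psi-g)-(\psi-g)$.

A branch is *correct* if its assignments agree with $(S,S')$. Errors are used only in the analysis.

**Lemma 10.** *Suppose a branch with error $e$ is incorrect. Let $F\in\{X,Y\}$ be the free part of its side, and let $P\subseteq F$ satisfy $|P|\ge2c|F|$.*

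*(a) Some subset of $F$ has disjoint clumps of total size at least $|P|/\kappa$, each satisfying $\operatorname{cost}(T)\le e(T)$. Their centres lie in $P$ and are pairwise more than $\varepsilon$ apart.*

*(b) For $0<t\le|P|/\kappa$ there is a set $T\subseteq F$, all of whose points are within distance $1$ of $P$, such that $|T|\ge t$ and*
$$\operatorname{cost}(T)\le\sum_{v\in T}\big(e(v)+4t\|v\|+2Ct\big).$$

*Proof.* By symmetry take $F=X$. The set $D=D(\varphi-e)$ belongs to the branch's chain and lies in $S$ by Lemma 9. If it had at least $c|X|$ free points, the branch would be correct. So $Z=X\setminus D$ and $W=P\cap Z$ satisfy $|W|\ge|P|/2\ge c|Z|$. Lemmas 8 and 9 give (a).

For (b), take a single clump of size at least $t$ if there is one. Otherwise take a union $T$ of clumps with $t\le|T|<2t$. By (3), $\operatorname{loss}(T)\le e(T)+\omega(T,T)$. Finally, $\omega(T,T)\le2|T|\sum_{v\in T}\|v\|$. ∎

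Put $t'=\eta s/(2\kappa)$. The next lemma is the exchange argument.

**Lemma 11.** *Let one of $P,Q$ be a subset of $X$ and the other a subset of $Y$, each containing at least a fraction $2c$ of that set. Suppose there are numbers $a,b,t$ such that:*

1. *$P\subseteq B(o,a)$, where $a\ge K$, and $\|v\|\ge b$ on $Q$;*
2. *$|P|\ge\kappa t$, $|Q|\ge\kappa t'$, $t\ge2000t'$ and $b\ge4000at/t'$;*
3. *a branch for the side of $P$ has error at most $ta$ within distance $1$ of $P$;*
4. *a branch for the side of $Q$ has error $e(v)\le t\|v\|/1000$ within distance $1$ of $Q$.*

*Then one of these two branches is correct.*

*Proof.* Otherwise apply Lemma 10(b) to $(P,t)$ and $(Q,t')$, obtaining $T_1$ and $T_2$. Put $\Sigma=\sum_{v\in T_2}\|v\|$. Then $\Sigma\ge t'b/2\ge2000ta$. Since $a\ge C$ and $b-1\ge C$,
$$\operatorname{cost}(T_1)\le8ta|T_1|\le0.004|T_1|\Sigma,$$
$$\operatorname{cost}(T_2)\le(t/1000+6t')\Sigma\le0.004|T_1|\Sigma .$$
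For $u\in T_1$ and $v\in T_2$ we have $\omega(u,v)\ge\|v\|-a-1\ge\|v\|/2\ge2$. Lemma 7(b) now gives $0.5|T_1|\Sigma\le0.36|T_1|\Sigma$, which is false. ∎

It remains to supply a short list of templates. Sort $U$ by distance from $o$, and call the distance of every $\lceil\eta^2m/2\rceil$-th point a *quantile*. There are at most $2/\eta^2$ quantiles, and any interval containing the distances of at least $\eta^2m/2$ free points contains one. Let $\mathcal R$ consist of $2K$, $2\Gamma^2\rho$, and $2\Gamma^2q$ for each positive quantile $q$.

**Lemma 12.** *Without knowing $Y$ beyond its size, one can compute $\exp(2^{O(\log^3\lambda)})$ templates with the following properties.*

*(a) For each $R\in\mathcal R$, each side has a branch with error at most $\delta sR$ on $U\cap B(o,R)$.*

*(b) Suppose $R\ge K$ and $|Y\setminus B(o,R)|\le\eta s$. Then each side has a branch with $e(v)\le s\|v\|/(1000\kappa^2)$ whenever $\|v\|\ge\Gamma R/2$.*

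*(c) The side $S'$ has a branch with $e(v)\le6s\|v\|$ whenever $\|v\|\ge K$.*

*Proof.* If $g+\theta\le\psi$ on $U$ for a constant $\theta$, the error of the branch for $S$ is at most $\psi-g-\theta$. Likewise, if $g+\theta\ge\psi$, the error of the branch for $S'$ is at most $g+\theta-\psi$.

(a) The function $\psi$ is $\Lambda s$-Lipschitz, where $\Lambda=2(K^2+1)$. Put $h=\delta R/(3\Lambda)$. Choose a maximal set $\mathcal N\subseteq U\cap B(o,R)$ whose points are pairwise more than $h$ apart. For all choices of integers $j_z$ with $|j_z|\le R/h+1$, include the templates
$$\Lambda s\max_{z\in\mathcal N}\big(j_zh-\omega(v,z)\big)\qquad\text{and}\qquad \Lambda s\min_{z\in\mathcal N}\big(j_zh+\omega(v,z)\big).$$
Take $j_z$ to be $(\psi(z)-\psi(o))/(\Lambda sh)$, rounded down for the first template and up for the second. They then bound $\psi-\psi(o)$ from below and above on all of $U$. On $U\cap B(o,R)$ each is within $3\Lambda sh=\delta sR$ of it.

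We have $\log(\Lambda/\delta)=O(\log^2\lambda)$, and therefore
$$|\mathcal N|\le\lambda^{\lceil\log_2(6\Lambda/\delta)\rceil}=2^{O(\log^3\lambda)}.$$
This gives the stated number of templates.

(b) Include the templates $2s\|v\|$ and $2(1-2\eta)s\|v\|$. Note that
$$2\omega(v,Y)-2Ks\le\psi(v)\le2\omega(v,Y).$$
For $y\in Y$, the difference $\omega(v,y)-\omega(o,y)$ lies in $[-\|v\|,\|v\|]$. It is at least $\|v\|-2R$ when $\|y\|\le R$. Hence
$$2(1-2\eta)s\|v\|-6sR\le\psi(v)-2\omega(o,Y)\le2s\|v\|.$$
Each side thus has a branch with error at most $4\eta s\|v\|+6sR$. When $\|v\|\ge\Gamma R/2$, both terms are at most $s\|v\|/(2000\kappa^2)$.

(c) The upper bound in the last display always holds, as does the lower bound $-2s\|v\|-2Ks$. So the template $2s\|v\|$ suffices. ∎

**Lemma 13.** *Some branch defined by these templates is correct.*

*Proof.* First suppose $\rho<K$. Take the branch for $S$ given by Lemma 12(a) with $R=2K$. If it is incorrect, Lemma 10(a) applied to $P_0$ gives clumps of total size at least $m/\kappa^2$. There are at most $\nu$ of them, because their centres are more than $\varepsilon$ apart in a set of diameter at most $2K$. By Lemma 7(a), each satisfies $|T|^2\le2\delta sK|T|$. Their total size is therefore at most $2\delta sK\nu=2s/\Gamma^4<m/\kappa^2$, a contradiction.

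Now suppose $\rho\ge K$. List the points of $Y$ in decreasing order of distance from $o$. Let $R_1$ and $R_2$ be the distances in positions $\lceil\eta s\rceil$ and $\lceil\eta s/2\rceil$. Then $|Y\setminus B(o,R_1)|\le\eta s$, and each of
$$Y_1=\{y\in Y:R_1\le\|y\|\le R_2\},\qquad Y_2=\{y\in Y:\|y\|\ge R_2\}$$
has at least $\eta s/2$ points.

If $R_1\le M\rho$, take $a=M\rho$ and $P=Y\cap B(o,a)$, so that $|P|\ge s/2$. By (8), at least $m/4$ points of $X$ lie outside $B(o,Ma)$. So one of
$$X_1=\{v\in X:Ma<\|v\|\le\Gamma a\},\qquad X_2=\{v\in X:\|v\|>\Gamma a\}$$
has at least $m/8$ points. These are Cases 1 and 2 below.

If $R_1>M\rho$, take $a=\rho$ and $P=P_0$. Then one of Cases 3–5 holds.

| Case | Further condition | $Q$ | $b$ | $t$ |
|---|---|---|---|---|
| 1 | $X_1$ has at least $m/8$ points | $X_1$ | $Ma$ | $2000t'$ |
| 2 | $X_2$ has at least $m/8$ points | $X_2$ | $\Gamma a$ | $s/\kappa^2$ |
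| 3 | $R_2\ge\Gamma R_1$ | $Y_2$ | $R_2$ | $s/\kappa^2$ |
| 4 | $R_2<\Gamma R_1$, and either $R_1\le\Gamma\rho$ or $s>\eta m$ | $Y_1$ | $R_1$ | $2000t'$ |
| 5 | $R_1>\Gamma\rho$ and $s\le\eta m$ | $Y_1$ | $R_1$ | $6000s$ |

We verify the hypotheses of Lemma 11. The fractions $2c=\eta/2$, condition 1 and the bound $|Q|\ge\kappa t'=\eta s/2$ are immediate.

*Condition 2.* In every case $s/(8\kappa^3)=2000t'\le t\le6000s$. In Cases 1–4, $\kappa t\le s/\kappa\le|P|$. In Case 5, $\kappa t\le6000\kappa\eta m\le m/\kappa\le|P|$. In Cases 1 and 4, $b/a\ge M\ge8\cdot10^6=4000t/t'$. In the other cases, $b/a\ge\Gamma\ge4000t/t'$.

*Condition 3.* Use Lemma 12(a) with $R=2\Gamma^2\rho\ge a+1$. The error is at most $2s\rho/\Gamma^2\le ta$.

*Condition 4.* Points within distance $1$ of $Q$ have $\|v\|\ge b/2$. Cases 2 and 3 follow from Lemma 12(b), with $R=a$ and $R=R_1$ respectively. Case 5 follows from Lemma 12(c).

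In Cases 1 and 4 there is a radius $R\in\mathcal R$ with
$$1+\max_{v\in Q}\|v\|\le R\le2\Gamma^3b .$$
Indeed, $R=2\Gamma^2\rho$ works in Case 1, and in Case 4 when $R_1\le\Gamma\rho$. In the rest of Case 4 we have $|Y_1|\ge\eta^2m/2$. Then $[R_1,R_2]$ contains a quantile $q$, and $R=2\Gamma^2q$ works. With this radius, Lemma 12(a) gives
$$e(v)\le4\Gamma^3\delta s\|v\|\le4s\|v\|/\Gamma\le2t'\|v\|=t\|v\|/1000 .$$
Lemma 11 now supplies a correct branch. ∎

This gives the main result.

**Theorem 14.** *Given $\lambda$ and a $\lambda$-doubling metric on $n$ points with rational distances, a deterministic algorithm lists all optimal arithmetic-harmonic cuts in time $n^{2^{O(\log^3\lambda)}}|I|^{O(1)}$, where $|I|$ is the input length. A dendrogram in which every split is optimal can be computed within the same bound.*

*Proof.* For $n<10$ use enumeration. Otherwise try every scale factor from Lemma 4 and every pair of sizes for the two sides. Starting with all points free, proceed recursively:

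1. If a side exceeds its guessed size, stop.
2. If a side has reached its guessed size, put all free points on the other side, record the cut and stop.
3. If at most $\kappa$ points are free, record all completions and stop.
4. Otherwise recurse on every branch, for both namings of the sides and all templates of Lemma 12, using the guessed sizes for $|X|$ and $|Y|$.

Return the recorded cuts of largest value.

Fix an optimal cut. For its sizes and a scale satisfying (1), Lemma 13 gives a correct branch at every step. The cut is therefore recorded.

Every branch, correct or not, reduces the number of points still required by one side by at least a fraction $c$. The recursion thus has depth $O(c^{-1}\log n)$. Each node has $\exp(2^{O(\log^3\lambda)})$ children, and each child takes polynomial time to compute. Since $1/c$ and $\kappa$ are $\lambda^{O(1)}$, the time bound follows.

Subspaces are $\lambda$-doubling, so $n-1$ applications produce the dendrogram. ∎

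Lemma 1 now gives the following.

**Corollary 15.** *For each fixed $\lambda$, Max-Cut on $\lambda$-doubling metrics can be solved in deterministic polynomial time. So can the equivalent problem of minimising the total distance within two clusters.*

The exchange in Lemma 11 moves sets of different sizes. This freedom is essential for Corollary 15.

**Proposition 16.** *Finding a maximum cut with sides of equal size is NP-hard on $2$-doubling metrics.*

*Proof.* Given a graph on $\{1,\dots,n\}$ with $n$ even, put $\omega(i,j)=4^i+4^j-E(i,j)$ for $i\ne j$, where $E$ indicates adjacency. This is a metric. A subset with at least two elements and largest element $i$ has diameter at least $4^i$. Deleting $i$ leaves diameter at most $4^i/2$, so the metric is $2$-doubling.

A bisection has weight $(n/2)\sum_i4^i$ minus the number of graph edges it cuts. Maximising this solves Minimum Bisection, which is NP-hard [15]. ∎

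### Conclusion

Metric AH-Cut is solvable exactly in polynomial time in every fixed doubling dimension $D$, and is NP-hard when the dimension is unrestricted. Our exponent is $2^{O(D^3)}$, while ETH excludes an exponent $o(2^D)$. Closing this gap is open.

The constants in our algorithm are far too large for use, so the practical exact algorithm hoped for in [1] remains to be found. The proofs also need the triangle inequality, which the correlation distances used in [1] can violate. Extending Theorem 14 to squares of doubling metrics would cover such data when their intrinsic dimension is low.

## Materials and Methods

No experiments were performed. Two computational details remain.

**Parametric Minimum Cuts.** To solve (7) for $f+\theta$, give each pair of points capacity $J$. Contract $S_0$ into a source and $S_0'$ into a sink, creating these terminals if the sets are empty. Choose $N>2(\max|f|+J(V,V))$. Join the source to each free point $v$ with capacity $N+f(v)+\theta$, and join $v$ to the sink with capacity $N$.

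For $|\theta|\le N/2$ all capacities are nonnegative, and the capacity of a cut equals a quantity independent of $D$ minus (7). At the two ends of this range the maximiser contains no free points and all free points, respectively. When source capacities increase linearly with a parameter and the other capacities are fixed, the largest source sides of minimum cuts are nested, and all their breakpoints can be computed in polynomial time [16]. This is the required chain.

**Exact Arithmetic.** A node of the recursion stores only a scale factor, two sizes and a partial assignment. Its templates and capacities are computed afresh from the input, and are rationals of polynomial length. All comparisons are exact, and number lengths do not grow with the depth.

## References

1. Rizzi R, Mahata P, Mathieson L, Moscato P (2010) Hierarchical clustering using the arithmetic-harmonic cut: complexity and experiments. PLoS ONE 5: e14067.
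2. Fernandez de la Vega W, Kenyon C (2001) A randomized approximation scheme for metric MAX-CUT. Journal of Computer and System Sciences 63: 531–541.
3. Karthik CS, Lee E, Rabani Y, Schwiegelshohn C, Zhou S (2026) A fixed parameter sublinear time approximation scheme for metric min-sum clustering. arXiv:2610.15148.
4. Karpinski M, Lingas A, Sledneu D (2013) Optimal cuts and partitions in tree metrics in polynomial time. Information Processing Letters 113: 447–451.
5. Inaba M, Katoh N, Imai H (1994) Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. In: Symposium on Computational Geometry. pp 332–339.
6. Schulman LJ (2000) Clustering for edge-cost minimization. In: Symposium on Theory of Computing. pp 547–555.
7. Bilu Y, Daniely A, Linial N, Saks M (2013) On the practically interesting instances of MAXCUT. In: Symposium on Theoretical Aspects of Computer Science. pp 526–537.
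8. Friggstad Z, Khodamoradi K, Salavatipour MR (2018) Exact algorithms and lower bounds for stable instances of Euclidean k-means. arXiv:1807.05443.
9. Abraham I, Bartal Y, Neiman O (2015) Embedding metrics into ultrametrics and graphs into spanning trees with constant average distortion. SIAM Journal on Computing 44: 160–192.
10. Har-Peled S, Mendel M (2006) Fast construction of nets in low-dimensional metrics and their applications. SIAM Journal on Computing 35: 1148–1184.
11. Hammer PL, Hansen P, Simeone B (1984) Roof duality, complementation and persistency in quadratic 0–1 optimization. Mathematical Programming 28: 121–155.
12. Flum J, Grohe M (2006) Parameterized Complexity Theory. Springer.
13. Chen J, Huang X, Kanj IA, Xia G (2006) Strong computational lower bounds via parameterized complexity. Journal of Computer and System Sciences 72: 1346–1367.
14. Rudin W (1987) Real and Complex Analysis, 3rd edition. McGraw-Hill.
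15. Garey MR, Johnson DS, Stockmeyer L (1976) Some simplified NP-complete graph problems. Theoretical Computer Science 1: 237–267.
16. Gallo G, Grigoriadis MD, Tarjan RE (1989) A fast parametric maximum flow algorithm and applications. SIAM Journal on Computing 18: 30–55.
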